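# Maximum-Entropy Mutual Information Estimation: A Log-Star Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inductive approach to mutual information estimation measures the expectations of $q$ features of a copula and reports the entropy of the maximum-entropy distribution that matches them. We determine how accurately this quantity can be estimated from $n$ samples when the features are arbitrary and log-densities are bounded. The minimax error is of order
$$n^{-1/2}+\min(1,q/n)\,\exp\!\big(-\Theta(\log^*q-\log^*(q/n))\big).$$
Hence $o(q)$ samples suffice for every set of features, and in particular for the copula entropy in every $q$-dimensional exponential family with bounded log-densities. In the worst case, however, the saving is only an iterated logarithm: accuracy $\varepsilon$ takes $q/\log\cdots\log q$ samples, with $\Theta(\log(1/\varepsilon))$ logarithms. The upper bound removes the bias of gradient descent one step at a time. The lower bound embeds a recursive secret-sharing scheme in a maximum-entropy copula problem.

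## 1 Introduction

Mutual information is a single number, so one may hope to estimate it from less data than it takes to learn a joint distribution. Kom Samo (2021) built the MIND estimator on this hope. His *inductive* approach passes to the copula, fixes finitely many features, and maximizes entropy subject to their observed expectations. His analysis gives mean squared error $O(1/n)$ for fixed features. In that regime the fitted distribution can also be learned, so the premise of the approach is left open. Can the information captured by $q$ features be estimated from far fewer than $q$ samples?

The answer is known for special models. When the features are indicators of $q$ bins, Paninski (2004) showed that $o(q)$ samples suffice, although learning takes order $q$. The sharp order is $q/\log q$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). These results rely on the entropy being a sum over bins. Kong and Valiant (2018) obtained sublinear estimators of the best achievable error in linear regression and in logistic models with Gaussian covariates.

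For general exponential families, the results we know of need more samples than features. Barron and Sheu (1991) learn the density at rate $q/n$ in Kullback–Leibler divergence. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) estimate functionals with $\alpha$ bounded derivatives at rate $n^{-1/2}+(q/n)^{\alpha/2}$. This is not small when $q\ge n$. The matching lower bounds concern specially constructed functionals and do not apply to entropy.

We determine the minimax rate over arbitrary features for all $n$ and $q$, up to constant factors and the constant in an exponent. Sublinear estimation is always possible. However, no bound $O(q/\log q)$ or $O(q/\log\log q)$, nor any bound with a fixed number of logarithms, holds at every fixed accuracy.

Section 2 fixes notation and recalls two known results. Section 3 states the rate and describes the hard instances. Section 4 constructs the estimator, and Section 5 draws consequences. Proofs are in the Appendix.

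## 2 Background

Let $p$ be a copula density on $[0,1]^d$, with $d\ge2$. Its negative entropy $I(p)=\int p\log p$ is the mutual information between the coordinates when $d=2$. For two random vectors, $I(\mathbf y;\mathbf x)=I(p_{\mathbf x,\mathbf y})-I(p_{\mathbf x})-I(p_{\mathbf y})$, so it is enough to study $I(p)$.

**Definition 2.1.** A **feature space** is a finite-dimensional subspace $V\subset L^2([0,1]^d)$ that contains the constants. The **information captured by $V$** is
$$I_V(p)=\inf\Big\{\int p'\log p' :\ p'\text{ is a density and }\int\phi p'=\int\phi p\ \text{ for all }\phi\in V\Big\}.$$

Thus $-I_V(p)$ is the population value of problem (A-MIND) of Kom Samo (2021). We write $\Pi$ for the orthogonal projection onto $V$ and $\|\cdot\|$ for the $L^2$ norm.

**Proposition 2.1** (Csiszár, 1975). *If $f\in V$ is bounded and $\Pi e^f=\Pi p$, then $e^f$ attains the infimum, and*
$$I_V(p)=\int fe^f=1+\max_{g\in V}\int(pg-e^g).$$

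We call $e^f$ the **fit** of $p$. Our lower bound uses the following result of Aaronson and Shi (2004), in the small-range form due to Kutin (2005) and Ambainis (2005). See also Bun and Thaler (2016).

**Theorem 2.1** (Collision bound). *Let $N$ be a power of two. Suppose a real polynomial in the $N\log_2N$ bits of a map $g:[N]\to[N]$ lies in $[0,1]$ on all maps, is at least $2/3$ on one-to-one maps, and is at most $1/3$ on two-to-one maps. Then its degree is $\Omega(N^{1/3})$.*

We write $\log^{(k)}$ and $\exp^{(k)}$ for $k$-fold iterates, and $\log^*x$ for the least $k\ge0$ with $\log^{(k)}x\le1$. A number $B>0$ is fixed throughout. Positive constants $c,C$ depend only on $B$ and may change from line to line.

## 3 Minimax Inductive Estimation

### 3.1 Motivation and Roadmap

The program in Proposition 2.1 is well conditioned on bounded functions, so about $\log(1/\varepsilon)$ gradient steps solve it to accuracy $\varepsilon$. When $n<q$, the empirical moments contain more noise than signal, and each nonlinear step turns noise into bias.

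We will show that the bias of a step can be removed at the price of exponentiating the noise level a bounded number of times. A final inner product divides the variance by $q$. Starting from noise level $q/n$, the number of steps we can afford is therefore proportional to
$$\ell=\ell(n,q):=\log^*q-\log^*(q/n).$$
The lower bound shows that no estimator can do better.

### 3.2 The Minimax Rate

Let $\mathcal P(V)$ be the set of copula densities $p$ with $|\log p|\le B$ that have a fit $e^f$ with $|f|\le B$. As in the inductive approach, $p$ need not equal its fit. Define
$$\mathcal R(n,q)=\sup_{\dim V\le q}\ \inf_{\hat I}\ \sup_{p\in\mathcal P(V)}E\,|\hat I-I_V(p)|,$$
where $\hat I$ may depend on $V$ and uses $n$ i.i.d. draws from $p$. Unknown marginals are treated in Section 4.3.

**Theorem 3.1.** *For all $n\ge1$, $q\ge2$ and $d\ge2$,*
$$c\Big(n^{-1/2}+\min(1,q/n)\,e^{-C\ell}\Big)\ \le\ \mathcal R(n,q)\ \le\ C\Big(n^{-1/2}+\min(1,q/n)\,e^{-c\ell}\Big).$$

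Denote the right-hand side by $\varepsilon_{n,q}$. The same estimator also estimates the true information.

**Corollary 3.1.** *For every feature space $V$ of dimension at most $q$, there is an estimator such that, for every copula density with $|\log p|\le B$,*
$$E\,|\hat I-I(p)|\le\varepsilon_{n,q}+\tfrac12e^B\inf_{f\in V}\|\log p-f\|^2 .$$

The lower bound is proved in Appendix A.4, and the upper bound and the corollary in Appendix A.8.

### 3.3 Hard Maximum-Entropy Copulas

The lower bound makes the fit carry out a computation that the sample cannot follow. We first build logic gates from exponential families. Put $\Sigma=\{0,\pm1,\pm2\}$ and $\beta=\min(B,1)/10$. The *tilt* of a law $\nu$ by $z$ is the law proportional to $e^{a\cdot z}\nu(da)$.

**Lemma 3.1.** *There are constants $c_0>0$ and $\lambda\ge2$, depending only on $B$, with the following properties.*

*(i) For each $G:\Sigma^2\to\{0,\pm1\}$ there is a law $\nu_G$ on $[-\beta,\beta]^3$ whose tilt by $(z,G(z))$ has mean $c_0(\lambda z,-G(z))$ for all $z\in\Sigma^2$.*

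*(ii) There is a law $\nu_*$ on $[-\beta,\beta]$ whose tilts by $y=\pm1$ have means $c_0\lambda y$ and unequal Kullback–Leibler divergences from $\nu_*$.*

*(iii) Relative to each of these laws, some law of mean zero has log-density bounded by $B$ in absolute value.*

The negative sign in (i) lets the moment that a gate contributes to its output cancel the moments contributed by the gates that read this output.

**Definition 3.1.** A **circuit** consists of real variables called *wires* and of *gates*. Each gate has a weight $w>0$, a type $G$, and three linear forms $A=(A_1,A_2,A_3)$ in the wires. A state $\theta$ of the wires is *consistent* if at each gate $A\theta=(z,G(z))$ for some $z\in\Sigma^2$. The *energy* is the quadratic form
$$Q=\sum_{\text{gates}}w\,(\lambda A_1^2+\lambda A_2^2-A_3^2).$$
A **code of weight $W$** is a circuit with input wires $x_1,\dots,x_L$, an output wire $y$, total gate weight at most $W$, and energy
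$$Q\equiv\sum_i\alpha_ix_i^2-y^2,\qquad 0<\alpha_i\le W/L .$$
It comes with two laws on consistent states with inputs in $\{\pm1\}$, one having $y=1$ and the other $y=-1$. Its **$\delta$-leak** is the total variation distance between the two laws of what is seen when each input is revealed independently with probability $\delta$.

**Lemma 3.2.** *There is $C_1=C_1(B)\ge1$ such that, for every power of two $k\ge2$, some code of weight $C_1$ has $L\in[k,k^{C_1}]$ inputs, at most $3L$ wires and gates in total, and $\delta$-leak at most $2^{1-k}+(L\delta)^k$.*

The weight does not grow with $k$. Each level of recursion therefore costs a constant factor in weight and makes the leak exponentially smaller.

**Lemma 3.3.** *For $s\ge1$ and $q\ge10$, there are a code with $L$ inputs and an integer $M$ such that $q/20\le ML\le q/10$. The code has at most $7L$ wires and gates, weight $1\le W\le C\exp\big(C(\log^*q-\log^*s)_+\big)$, and $(c/s)$-leak at most $1/(4M)$.*

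See Appendices A.1–A.3 for the proofs. The passage from polynomial degree to secret sharing follows Bogdanov et al. (2016), and the recursion is concatenation in the sense of Forney (1966).

## 4 Estimation

### 4.1 Reduction to Gaussian Noise

Let $\Phi$ be the $C^2$ function that equals $e^t$ on $[-B,B]$ and is quadratic on each side of this interval. For $m\in V$, put
$$J(m)=\max_{f\in V}\ \langle m,f\rangle-\int\Phi(f).$$

**Theorem 4.1.** *For every feature space of dimension at most $q$, there is an estimator with $|\hat I|\le C$ and $E|\hat I-1-J(\Pi p)|\le\varepsilon_{n,q}$ for all densities $p\le2e^B$.*

It is enough to work with Gaussian noise. The next lemma is a consequence of the classical isometry between Gaussian and Poisson chaos (see Vershik and Tsilevich, 2003; Last and Penrose, 2011).

**Lemma 4.1.** *Consider a set of laws of a random vector $v$ with $Evv^T\preceq A\,\mathrm{Id}$, and a function $F$ of $m=Ev$ with $|F|\le M$. Suppose an estimator based on one draw from $N(m,(2A/n)\mathrm{Id})$ has root mean squared error at most $\varepsilon>0$ throughout the set. Then some estimator based on $n$ copies of $v$, and bounded by $M$, has mean absolute error at most $2\varepsilon+Me^{-n/6}$.*

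Let $Z$ be a standard Gaussian vector in $V$, and put $\xi=Z/\sqrt q$.

**Proposition 4.1.** *Let $\Phi_u$, $u\in[0,1]^d$, be a measurable family of $C^2$ functions with $\Phi_u(0)=\Phi_u'(0)=0$ and $e^{-B}\le\Phi_u''\le e^B$. Put*
$$J_0(\theta)=\max_{g\in V}\ \langle\theta,g\rangle-\int\Phi_u(g(u))\,du .$$
*For each $s\ge1$, some estimator based on $\theta+\sqrt s\,\xi$ satisfies, for all $\theta\in V$,*
$$\big(E|\hat J_0-J_0(\theta)|^2\big)^{1/2}\le C(1+\|\theta\|^2)\,e^{-c(\log^*q-\log^*s)_+}.$$

### 4.2 Removing the Bias of One Step

In this subsection $\mu$ is any probability measure, and $V\subset L^2(\mu)$ has an orthonormal basis satisfying
$$\sum_ie_i(u)^2\le q\quad\text{for all }u.\tag{1}$$
A change of measure always achieves this (Appendix A.7).

**Definition 4.1.** A **network** is a finite sequence of random elements of $V$, called nodes, the last of which is its output. There are three kinds of nodes.

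- An *observation* is $\theta+\sqrt{s_j}\,\xi_j$. There is at least one.
- A *noise* is $\sqrt{s_j}\,\xi_j$.
- A *unit* is $\Pi\big[u\mapsto\psi_u(Y_1(u),\dots,Y_k(u))\big]$, where the *parents* $Y_1,\dots,Y_k$ are earlier nodes.

The $\xi_j$ are independent copies of $\xi$, and the $\psi_u$ do not depend on $\theta$. The network has *size* $a$ if the number of nodes, the $s_j$, the Lipschitz constants of the $\psi_u$ and the values $|\psi_u(0)|$ are all at most $a$. Its *depth* is the length of its longest chain of units. Its *cost* is the sum of $1/s_j$ over its observations.

A network of cost at most $1/s$ can be simulated from $\theta+\sqrt s\,\xi$, because the precision-weighted mean of its observations is a sufficient statistic. We identify a network with its output.

**Proposition 4.2.** *Let $Y$ be a network of size $a\ge2$, depth $D$ and cost $\kappa$. Let $\sigma_u:\mathbb R\to\mathbb R$ be $a$-Lipschitz with $\sigma_u(0)=0$. There is a network $Y'$ of size $\exp^{(C)}(a)$, depth at most $D+2$ and cost at most $(D+2)\kappa$ such that*
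$$\|EY'-\Pi\sigma(EY)\|\le1/a\qquad\text{for all }\theta\in V.$$
*Here $C$ is absolute. The same holds with $\Pi$ omitted both from the last unit of $Y'$ and from the display.*

We start from a known device: expand a smoothed $\sigma$ around a pilot estimate, and estimate powers by products of independent unbiased copies (Ibragimov et al., 1986; Robins et al., 2008; Koltchinskii and Li, 2023). Fourier smoothing was used for a similar purpose by Lepski et al. (1999).

Applied directly, this device is circular. The number of copies must grow with the noise in $Y$, while splitting the data into that many parts increases the noise much faster. We avoid this by first making $Y$ a polynomial in one portion of the data, conditionally on the rest. That polynomial has a well-concentrated pilot, and it also has any number of cheap copies with exactly the same conditional mean.

Appendices A.5–A.8 prove the results of Sections 4.1 and 4.2.

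### 4.3 Handling Unknown Marginals

**Proposition 4.3.** *Suppose the data have unknown continuous marginals and a copula density with $|\log p|\le B$. Let $\varpi$ be the modulus of continuity of $p$ for the sup distance, and let $\delta=n^{-1/4}\sqrt{\log(dn)}$. The upper bounds in Theorem 3.1 and Corollary 3.1 hold for an estimator based on the ranks of $2n$ observations, with additional error $C\big(d\delta+\varpi(C\delta^2)\big)$.*

See Appendix A.9 for the proof. No smoothness of the features is needed. The lower bound applies to ranks automatically, since they are functions of the copula sample.

## 5 Applications

### 5.1 Sublinear Estimation Is Always Possible

At $n\approx q/\log^{(k)}q$ we have $|\ell-k|\le1$ for large $q$. For each small $\varepsilon$ and all large $q$, the least $n$ with $\mathcal R(n,q)\le\varepsilon$ therefore satisfies
$$\frac{q}{\log^{(\lfloor c\log(1/\varepsilon)\rfloor)}q}\ \le\ n\ \le\ \frac{q}{\log^{(\lceil C\log(1/\varepsilon)\rceil)}q}.$$
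By Corollary 3.1, the upper bound also covers the true copula entropy whenever $\log p\in V$ and $|\log p|\le B$.

Plugging in empirical moments does not achieve this. With $q$ equal bins and $p=1$, the plug-in value is at least $\log(q/n)$, while the truth is $0$.

### 5.2 The Parametric Rate Ends Just Beyond $q=\sqrt n$

Error $O(n^{-1/2})$ is attainable for all feature spaces when $q\le\sqrt n\,e^{c\log^*n}$. It is not attainable when $q/(\sqrt n\,e^{C\log^*n})\to\infty$. This delimits how far any modification of MIND can extend its fixed-feature rate.

By Proposition 2.1, $I_V$ is also the optimal value of the variational bounds of Nguyen et al. (2010) and Belghazi et al. (2018) over a linear class of critics. The same rates apply to those values.

## 6 Conclusion

For bounded log-densities, the information captured by any $q$ features can be estimated from $o(q)$ samples. This confirms the premise of inductive estimation. The worst-case gain is very small: at $n=q$ the optimal error is $e^{-\Theta(\log^*q)}$.

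We do not match the constants in this exponent, and our estimator is not meant for practical use. The hard instances use discontinuous features and densities that differ from their fits. Whether the upper bound can be improved when $p$ equals its fit remains open.

## References

- Aaronson, S. and Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *J. ACM* 51.
- Ambainis, A. (2005). Polynomial degree and lower bounds in quantum complexity: collision and element distinctness with small range. *Theory Comput.* 1.
- Barron, A. and Sheu, C. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* 19.
- Belghazi, M. I. et al. (2018). Mutual information neural estimation. *ICML*.
- Bergh, J. and Löfström, J. (1976). *Interpolation Spaces*. Springer.
- Bogdanov, A., Ishai, Y., Viola, E. and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
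- Bun, M. and Thaler, J. (2016). Dual polynomials for collision and element distinctness. *Theory Comput.* 12.
- Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
- Csiszár, I. (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.* 3.
- Forney, G. D. (1966). *Concatenated Codes*. MIT Press.
- Ibragimov, I., Nemirovski, A. and Khasminskii, R. (1986). Some problems of nonparametric estimation in Gaussian white noise. *Theory Probab. Appl.* 31.
- Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.
- Kom Samo, Y.-L. (2021). Inductive mutual information estimation: a convex maximum-entropy copula approach. *AISTATS*.
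- Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.
- Kutin, S. (2005). Quantum lower bound for the collision problem with small range. *Theory Comput.* 1.
- Last, G. and Penrose, M. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Relat. Fields* 150.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields* 113.
- Nguyen, X., Wainwright, M. and Jordan, M. (2010). Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory* 56.
- Paninski, L. (2004). Estimating entropy on $m$ bins given fewer than $m$ samples. *IEEE Trans. Inf. Theory* 50.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
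- Valiant, G. and Valiant, P. (2011). Estimating the unseen. *STOC*.
- Vershik, A. and Tsilevich, N. (2003). Fock factorizations, and decompositions of the $L^2$ spaces over general Lévy processes. arXiv:math/0304282.
- Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.

## A Proofs

### A.1 Proof of Lemma 3.1

**A base law.** Let $\Psi$ be the log moment generating function of a symmetric law on $[-\beta,\beta]$. The quantity $\Psi'(2)-2\Psi'(1)$ is negative for the uniform law on $\{\pm\beta\}$. It is positive for the mixture of this law with an atom at $0$ of weight close to $1$. Both signs survive weak approximation by symmetric positive densities. On the segment joining two such densities there is thus a law $\nu$ with $\Psi'(z)=z\Psi'(1)$ for all $z\in\Sigma$.

**Part (i).** Let $E_z$ denote expectation under the tilt of $\nu\otimes\nu$ by $z$. The functions $e^{a\cdot z}$ and $(a_i-E_za_i)e^{a\cdot z}$, for $z\in\Sigma^2$ and $i=1,2$, are linearly independent in $L^2(\nu\otimes\nu)$. Some linear combination $h_G$ of them therefore satisfies
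$$E_zh_G=G(z),\qquad \mathrm{Cov}_z(a_i,h_G)=0\qquad\text{for all such }z,i.$$
Take $\gamma>0$ small, the same for all $G$, and define $\kappa$ and $t$ by $t=\tanh\kappa=\gamma/2$. Let $\nu_G$ have density $1-\gamma\,\mathrm{sign}(a_3)h_G(a_1,a_2)$ with respect to $\nu\otimes\nu\otimes\mathrm{Unif}\{\pm\kappa\}$.

As a function of $a_3$, $e^{a_3G(z)}$ is proportional to $1+t\,\mathrm{sign}(a_3)G(z)$. Under the tilt by $(z,G(z))$, the mean of $a_i$ is therefore $z_i\Psi'(1)$ for $i=1,2$, and the mean of $a_3$ is
$$\frac{\kappa(t-\gamma)G(z)}{1-t\gamma G(z)^2}=-c_0G(z),\qquad c_0:=\frac{\kappa(\gamma-t)}{1-t\gamma}.$$
Put $\lambda=\Psi'(1)/c_0$. For small $\gamma$ we have $\kappa\le\beta$ and $\lambda\ge2$.

**Part (ii).** In one dimension, choose $h_*$ in the same way, with $E_zh_*=z$ and $\mathrm{Cov}_z(a,h_*)=0$ for $z\in\{0,\pm1\}$. Let $\nu_*=(1+\gamma h_*)\nu$. Its tilt by $y=\pm1$ has mean $y\Psi'(1)$ and divergence $\Psi'(1)-\Psi(1)-\log(1+\gamma y)$.

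**Part (iii).** The laws $\nu\otimes\nu\otimes\mathrm{Unif}\{\pm\kappa\}$ and $\nu$ have the required properties when $\gamma$ is small. ∎

### A.2 Proof of Lemma 3.2

Let $R$ be the least power of two with $w_1:=(2\lambda)^{\log_2k}\,4k^2\lambda^2/R\le1$. Put $\rho=1/(2R)$, and let $N$ be the least power of two above $C(k/\rho^2)^4$. Both $R$ and $N$ are at most $k^C$.

**Two laws on maps.** Call $g:[N]\to[N]$ *good for $y=1$* if it is one-to-one, and *good for $y=-1$* if it is two-to-one. Let $U_\pm$ be the uniform laws on these two classes. Let $\mathcal E$ be the span of the functions that depend on at most $k$ values of $g$.

We claim that $|E_{U_+}F-E_{U_-}F|\le\rho$ for all $F\in\mathcal E$ with $|F|\le1$. Suppose not. Averaging over permutations of the domain and range makes $F$ constant on each class, with values more than $\rho$ apart. Consider the probability that the average of $O(\rho^{-2})$ independent signs of mean $F(g)$ is closer to the value on one-to-one maps. It is a polynomial of degree $O(k\rho^{-2}\log N)$ in the bits of $g$, and it contradicts Theorem 2.1.

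By the Hahn–Banach theorem, $U_+-U_-$ agrees on $\mathcal E$ with a signed measure $\tau^+-\tau^-$ of norm at most $\rho$ and total mass zero. Normalizing $U_++\tau^-$ and $U_-+\tau^+$ gives laws $\mathcal D_+$ and $\mathcal D_-$. They agree on any $k$ values of $g$, and a draw from $\mathcal D_y$ is good for $y$ with probability at least $1-\rho$.

**The circuit.** Let $\mathcal I=[R]\times[N]\times[N]$. Write $H_R,H_N$ for the Sylvester–Hadamard matrices, and $\overline{v^2}$ for the mean square of an array $v$. The wires are:

- the output $y$;
- arrays $v$, $x^1,\dots,x^{2k^2}$ and $b^1,\dots,b^{2k}$, all indexed by $\mathcal I$;
- the nodes of a complete binary tree with $k$ leaves rooted at each entry of each $b^j$.

The inputs are the entries of the $x^l$ and the leaves, so $L=4k^2|\mathcal I|$. Define two arrays of linear forms,
$$\hat v=N^{-1}(\mathrm{Id}\otimes H_N\otimes H_N)\,v,\qquad e=R^{-1}(H_R\otimes\mathrm{Id}\otimes\mathrm{Id})\sum_jb^j .$$
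Orthogonality gives $\overline{\hat v^2}=\overline{v^2}$ and $\overline{e^2}=R^{-1}\overline{(\sum_jb^j)^2}$.

There are four kinds of gates, listed below with $\iota$ ranging over $\mathcal I$. Each stated total weight is shared equally, and the values of $G$ are clipped to $[-1,1]$.

1. Gates with forms $(\hat v_\iota,0,y)$, where $G=1$ if $z_1$ is odd and $G=-1$ otherwise. Their total weight is $1$ and their energy is $\lambda\overline{v^2}-y^2$.
2. Gates with forms $(x^l_\iota,e_\iota,v_\iota)$ and $G=z_1+z_2$. Their total weight is $\lambda$ and their energy is $\lambda^2\overline{x^2}+\lambda^2\overline{e^2}-\lambda\overline{v^2}$.
3. Gates with forms $(b^j_\iota-b^{j'}_\iota,0,0)$ and $G=0$, of total weight $\lambda/R$ for each pair $j<j'$. Their energy plus $\lambda^2\overline{e^2}$ equals $w_0\overline{b^2}$, where $w_0=4k^2\lambda^2/R$.
4. Tree gates with forms (child, child, parent) and $G=z_1z_2$. Those at distance $i$ from the roots have total weight $(2\lambda)^iw_0$. Their energies telescope to $w_1\overline{\mathrm{leaves}^2}-w_0\overline{b^2}$.

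Summing,
$$Q=\lambda^2\overline{x^2}+w_1\overline{\mathrm{leaves}^2}-y^2 .$$
Thus $\alpha_i\le2\lambda^2/L$. The total weight is at most $\lambda+3$, and there are at most $3L/2$ wires and $3L/2$ gates.

**The states.** Given $y$, draw $g_1,\dots,g_R$ independently from $\mathcal D_y$. Let $\tilde g_r$ equal $g_r$ if $g_r$ is good, and a fixed good map otherwise. If more than $k$ maps are bad, reset every $g_r$ to $\tilde g_r$. This happens with probability at most $(R\rho)^k=2^{-k}$. Set
$$x^l(r,i,a)=H_N(a,g_r(i)),\qquad v(r,i,a)=H_N(a,\tilde g_r(i)).$$
Then
$$\hat v(r,i',a')=\sum_{i:\ \tilde g_r(i)=a'}H_N(i',i),$$
which lies in $\{\pm1\}$ when $y=1$ and in $\{0,\pm2\}$ when $y=-1$.

For fixed $(i,a)$, the vector $(v-x^l)(\cdot,i,a)$ has at most $k$ nonzero entries, each equal to $\pm2$. It is therefore a sum of exactly $2k$ signed coordinate vectors. Let $b^1(\cdot,i,a),\dots,b^{2k}(\cdot,i,a)$ be their images under $H_R$. These have entries $\pm1$ and give $e=v-x^l$. Finally, in each tree independently, choose the leaves uniformly among the sign patterns whose product is the root, and fill in the products. The resulting state is consistent.

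**The leak.** Any $k-1$ leaves are uniform and independent of the maps. Without the reset, any $k-1$ inputs would thus have the same law for both values of $y$. The two resets add at most $2^{1-k}$ to the distance. At least $k$ inputs are revealed with probability at most $(L\delta)^k$. ∎

### A.3 Proof of Lemma 3.3

Let $k_1$ be the least power of two above $\max(k_*,s^{1/C_1})$, where $k_*$ is a large constant, and let $k_{t+1}=2^{\lceil\sqrt{k_t}\rceil}$. Let $L_t$ be the number of inputs in Lemma 3.2 for $k=k_t$. Put $\delta_0=1/(4L_1)\ge c/s$ and $\delta_t=3\cdot2^{-k_t}$ for $t\ge1$. For large $k_*$,
$$L_{t+1}\delta_t\le1/4\quad(t\ge0),\qquad k_{t+2}\ge e^{k_t}\quad(t\ge1).$$

Let $\mathcal C_0$ be a single wire serving as both input and output. To form $\mathcal C_t$, take the code of Lemma 3.2 with $k=k_t$. Make its $i$th input the output of a separate copy of $\mathcal C_{t-1}$, whose gate weights are multiplied by $\alpha_i$. Draw states from the top down, with the copies conditionally independent.

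The energy terms on the identified wires cancel. By induction, $\mathcal C_t$ is a code of weight $(2C_1)^t$ with $n_t=L_1\cdots L_t$ inputs. It has at most $n_t(1+3\sum_{j<t}1/n_j)\le7n_t$ wires and gates.

We show by induction that its $\delta_0$-leak is at most $\delta_t$. Two laws at distance at most $\delta_{t-1}$ share a common component of mass $1-\delta_{t-1}$. What is seen of $\mathcal C_t$ can therefore be simulated by revealing the inputs of its top level at rate $\delta_{t-1}$. Lemma 3.2 bounds the leak by $2^{1-k_t}+4^{-k_t}\le\delta_t$.

Let $T$ be the largest integer with $10n_T\le q$. Take the code $\mathcal C_T$ and $M=\lfloor q/(10n_T)\rfloor$. Then $q/20\le Mn_T\le q/10$. Also $M<L_{T+1}$, so $\delta_T\le1/(4M)$. If $T\ge1$, the inequalities $k_T\le q$ and $\log^*k_1\ge\log^*s-C$ give $T\le2(\log^*q-\log^*s)_++C$. ∎

### A.4 Proof of the Lower Bound in Theorem 3.1

**Reduction to an abstract space.** We may construct densities and features on any standard probability space $(\Omega,\mu)$. Indeed, choose a map $S:[0,1]\to\Omega$ carrying Lebesgue measure to $\mu$, and compose every function with $u\mapsto S(u_1+u_2\bmod1)$. Integrals are preserved, and every density becomes a copula density, including the fit. A sample from that copula can be simulated from a sample on $\Omega$.

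On a uniform two-point space, take the densities $(1+t,1-t)$ with $t=\beta$ and $t=\beta+cn^{-1/2}$. Their $n$-fold products are within total variation distance $1/2$, and their entropies differ by at least $cn^{-1/2}$. Hence $\mathcal R\ge cn^{-1/2}$. This settles the case $q<10$.

Assume now that $q\ge10$. Take $M$ disjoint copies of the code of Lemma 3.3 with $s=\max(1,q/n)$. Put $\eta=c'\min(1,q/n)/W$ for a small constant $c'$.

**The space.** For each copy, $\Omega$ contains the following disjoint cells.

| Cell | Mass under $\mu$ | Conditional law of its coordinate $a$ | Forms $A$ |
|---|---|---|---|
| One per gate | $\eta w/M$ | $\nu_G$ | Those of the gate |
| One for the output | $\eta/(\lambda M)$ | $\nu_*$ | $y$ |
| One per input | $\eta c_0\alpha_i/(M\beta\tanh\beta)$ | $\mathrm{Unif}\{\pm\beta\}$ | $x_i$ |

The total mass is at most $C\eta W<1$. One idle cell, with $A=0$, takes the remainder.

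Let $V^+$ be spanned by the indicators of the cells and, for each wire $j$, the feature equal to $(A^Ta)_j$ on each cell. Define $V^-$ likewise, with the form $-y$ on the output cells. Both spaces have dimension at most $9ML+1\le q$.

Given $y=\pm1$, draw the states of the $M$ copies independently with this common output, and call the result $\theta$. Let $p_\theta$ give each cell its $\mu$-mass. On gate and output cells, give it the mean-zero laws of Lemma 3.1(iii). On the cell of input $i$, give it density $1+2x_i\tanh(\beta)\,\mathrm{sign}(a)$. Then $|\log p_\theta|\le B$.

**The fit.** Let $e^{f}$ give each cell its $\mu$-mass and tilt its conditional law by $A\theta$. Then $f\in V^\pm$ and $|f|\le10\beta\le B$. We compute the expectations of the wire features under $e^f$, one copy at a time.

By Lemma 3.1(i), the gate cells contribute $\frac{\eta c_0}{2M}\nabla Q(\theta)$. This vector equals $\eta c_0\alpha_ix_i/M$ at input $i$, $-\eta c_0y/M$ at the output, and $0$ elsewhere. (For $\mathcal C_0$ the first two entries add.) The output cell contributes $\eta c_0y/M$ for either choice of sign, cancelling the output entry. The cell of input $i$ contributes a further $\eta c_0\alpha_ix_i/M$.

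The totals are $2\eta c_0\alpha_ix_i/M$ at the inputs and $0$ elsewhere. These are exactly the expectations under $p_\theta$. Thus $e^f$ is the fit, and $p_\theta\in\mathcal P(V^+)\cap\mathcal P(V^-)$.

The two fits differ only on the output cells. Proposition 2.1 and Lemma 3.1(ii) give
$$I_{V^+}(p_\theta)-I_{V^-}(p_\theta)=y\Delta,$$
where $\Delta$ is a fixed number with $|\Delta|\ge c\eta$.

**The test.** Draw a $\mathrm{Poisson}(4n)$ number of points from $p_\theta$. Only the input cells depend on $\theta$. They are hit independently, each with probability at most $Cn\eta W/q\le Cc'/s$. For small $c'$, Lemma 3.3 shows that the laws of the sample given $y=\pm1$ are within total variation distance $M/(4M)=1/4$. Every test of a uniform sign $y$ therefore errs with probability at least $3/8$.

Suppose both $I_{V^+}$ and $I_{V^-}$ have estimators of risk at most $r$. The sample contains at least $n$ points with probability at least $3/4$. By Markov's inequality, the sign of the difference of the two estimates recovers $y$ with error probability at most $1/4+2r/|\Delta|$. Hence
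$$r\ge|\Delta|/16\ge c\min(1,q/n)\,e^{-C\ell}.\qquad∎$$

### A.5 Proof of Lemma 4.1

Put $\nu=n/2$ and $\tau^2=A/\nu$. Average out any randomization in the Gaussian estimator and clip it to $[-M,M]$. The means $m$ lie in a bounded set, so the densities of $N(m,\tau^2\mathrm{Id})$ relative to $N(0,2\tau^2\mathrm{Id})$ are uniformly bounded. Polynomials are dense in $L^2$ of the latter law. We may therefore replace the estimator by a polynomial $P$ with root mean squared error at most $2\varepsilon$.

Let $g(m)=EP(m+\tau Z)$, which is a polynomial. From a $\mathrm{Poisson}(\nu)$ number of copies $v_i$, form
$$U=\sum_k\frac1{k!\,\nu^k}\sum_{i_1,\dots,i_k\text{ distinct}}\nabla^kg(0)[v_{i_1},\dots,v_{i_k}].$$
For $g(m)=e^{t\cdot m}$, this formula gives $U_t=\prod_i(1+t\cdot v_i/\nu)$. With $S=Evv^T/\nu$, the exponential formula for Poisson processes yields
$$EU_t=e^{t\cdot m},\qquad EU_tU_{t'}=e^{(t+t')\cdot m+t^TSt'}.$$
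Comparing Taylor coefficients in $t$ and $t'$, we obtain for every polynomial $g$
$$EU=g(m),\qquad EU^2=\sum_k\frac{\langle\nabla^kg(m),S^{\otimes k}\nabla^kg(m)\rangle}{k!}.$$
The Hermite expansion gives the same expression for $EP(m+\tau Z)^2$, with $S$ replaced by $\tau^2\mathrm{Id}\succeq S$. So $U$ has the same bias as $P$ and no larger variance.

Clip $U$ to $[-M,M]$, and output $0$ if the Poisson number exceeds $n$. The latter event has probability at most $e^{-n/6}$. ∎

### A.6 Proof of Proposition 4.2

Fix $\theta$. No choice or bound below depends on it. A *field* is an $L^2(\mu)$-valued function of a finite list $\omega$ of independent copies of $\xi$. Write $\|Y\|_r$ for its $L^r$ norm over $(u,\omega)$, and $\mathrm{Lip}(Y)$ for its Lipschitz constant as a map of $\omega$ into $L^2(\mu)$.

If $Y$ takes values in $V$, then (1) makes each $Y(u)$ a $\mathrm{Lip}(Y)$-Lipschitz function of standard Gaussian coordinates. Gaussian concentration gives
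$$\|Y-EY\|_r\le C\sqrt r\,\mathrm{Lip}(Y),\qquad r\ge2.\tag{2}$$

Polynomials of fields are not Lipschitz, and $\Pi$ has no dimension-free bound on $L^r$. We therefore use a seminorm of real interpolation type (Bergh and Löfström, 1976). Let $[Y]_r$ be the infimum of the numbers $a$ such that, for every $t\ge1$, some field $Y_t$ satisfies
$$\mathrm{Lip}(Y_t)\le at,\qquad\|Y-Y_t\|_2\le at^{-r}.$$
This seminorm is nondecreasing in $r$, is at most $\mathrm{Lip}(Y)$, and is not increased by $\Pi$. If the $\psi_u$ are $L$-Lipschitz, then $[\psi(Y^1,\dots,Y^N)]_r\le L\sum_j[Y^j]_r$.

**Lemma A.1.** *If $Y$ takes values in $V$ and $r\ge2$, then $\|Y-EY\|_r\le C\sqrt r\,[Y]_r$.*

*Proof.* By scaling, assume $[Y]_r<1$. Project the approximants $Y_{2^j}$ onto $V$, center them, and let $D_j$ be their successive differences. Then $\|D_j\|_2\le2^{1-jr}$, and $\|D_j\|_{4r}\le C\sqrt r\,2^j$ by (2). In Hölder's interpolation of $L^r$ between $L^2$ and $L^{4r}$, the weight on $L^2$ is at least $3/(2r)$. So $\|D_j\|_r\le C\sqrt r\,2^{-j/2}$. Sum over $j$ and apply (2) to the first approximant. ∎

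**Lemma A.2.** *Let $\Gamma_u:\mathbb R^N\times\mathbb R^N\to\mathbb R$ be $C^1$, with $|\Gamma_u(y,z)|+|\nabla\Gamma_u(y,z)|\le A(1+|z|)^K$. Put $r'=2(r+1)(K+1)$. Let $\mathbf Y,\mathbf Z$ be $N$-tuples of $V$-valued fields with seminorms $[\cdot]_{r'}$ at most $a$, where $a\ge1$, and suppose $E\mathbf Z=0$. Then*
$$[\Gamma(\mathbf Y,\mathbf Z)]_r+\|\Gamma(\mathbf Y,\mathbf Z)\|_2\le A\,(CNa\sqrt{r'})^{K+1}.$$

*Proof.* By Lemma A.1, $\|1+|\mathbf Z|\|_{r'}\le b:=CNa\sqrt{r'}$. This bounds the $L^2$ norm by $Ab^K$.

For $t\ge1$, let $\pi$ be the projection of $\mathbb R^N$ onto the ball of radius $bt$. The map $(y,z)\mapsto\Gamma_u(y,\pi z)$ is $A(2bt)^K$-Lipschitz. Applied to the approximants $(\mathbf Y_t,\mathbf Z_t)$, it gives a field with Lipschitz constant at most $A(2bt)^{K+1}$. The $L^2$ distance from this field to $\Gamma(\mathbf Y,\mathbf Z)$ is at most
$$A(2bt)^Kb\,t^{-r'}+2A\big\|(1+|\mathbf Z|)^K1_{|\mathbf Z|>bt}\big\|_2\le2A(2b)^{K+1}t^{K-r'/2},$$
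by Markov's inequality. Since $r'/2-K\ge r(K+1)$, the definition of $[\cdot]_r$ applies with $t^{K+1}$ in place of $t$. ∎

We now prove the proposition. Call a quantity *elementary* if it is at most $\exp^{(C)}(a)$ for an absolute $C$. If $b$ is elementary, so is the result of iterating $x\mapsto(bx)^b$ at most $b$ times from an elementary starting value.

**Step 1: smoothing.** The probability density proportional to $(\sin(t/4)/t)^4$ has a finite first absolute moment and Fourier support in $[-1,1]$. By Bernstein's inequality, each of its derivatives has $L^1$ norm at most $1$. Convolve $\sigma$ and the functions $\psi$ of all units, in each variable, with a narrow rescaling of this density.

An elementary bandwidth changes $\sigma(EY)$ by at most $1/(4a)$. The functions remain $a$-Lipschitz. All their partial derivatives of order $k\ge1$ are now bounded by $b^k$, for some elementary $b\ge a$.

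Put $b_1=(2a^2)^{a+1}$ and $\eta=1/(4a^2b_1)$. Choose an elementary integer $K$ with
$$(Cbb_1\sqrt K)^{K+1}/(K+1)!\le\eta.\tag{3}$$

**Step 2: a polynomial pilot.** Let $Y_1,\dots,Y_N$ be the nodes and $D_j$ their depths. Take independent copies $\omega^0,\dots,\omega^D$ of the randomness of the network. We define fields $Y_j^i$ for $0\le i\le D-D_j$.

For an observation or a noise, $Y_j^i$ is its value under $\omega^i$. For a unit with function $\psi$ and tuple of parents $\mathbf Y$, put
$$Y_j^i=\Pi\sum_{k=0}^{K_j}\frac1{k!}\nabla^k\psi(\mathbf Y^{i+1})\big[\mathbf Y^i-\mathbf Y^{i+1},\dots,\mathbf Y^i-\mathbf Y^{i+1}\big].\tag{4}$$
The field $Y_j^i$ is a function of $(\omega^i,\dots,\omega^{i+D_j})$, and this function does not depend on $i$. Hence the differences in (4) have mean zero.

We have $Y_j^i=\Pi\big(\psi(\mathbf Y^i)-\mathrm{Rem}_j\big)$, where $\mathrm{Rem}_j$ is the Taylor remainder. As a function of the base point $y$ and the increment $z$, it satisfies
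$$|\mathrm{Rem}_j|+|\nabla\mathrm{Rem}_j|\le b^{CK_j}(1+|z|)^{K_j+1}/K_j!,$$
because its partial derivatives are Taylor remainders of those of $\psi$.

Put $r_{j-1}=2(r_j+1)(K_j+2)$, and suppose the parents have seminorms $[\cdot]_{r_{j-1}}$ at most $b_1$. Lemma A.2 gives
$$[\mathrm{Rem}_j]_{r_j}+\|\mathrm{Rem}_j\|_2\le\frac{b^{CK_j}\big(Cbb_1\sqrt{r_jK_j}\big)^{K_j+2}}{K_j!}\le2^{-K_j},$$
provided $K_j\ge b_2r_j$, where $b_2=(Cbb_1)^C$.

Starting from $r_N=2K+2$, define $K_j=\lceil b_2r_j/\eta\rceil$ and $r_{j-1}$ backwards. All these numbers are elementary. Now argue forwards. At each unit, the seminorm is at most $a$ times the sum of the parents' seminorms, plus $\eta$. The same recursion holds for the $L^2$ distance to the original node. By induction, $[Y_j^i]_{r_j}\le b_1$ for all $j$, and $W:=Y_N^0$ satisfies
$$[W]_{2K+2}\le b_1,\qquad\|W-Y(\omega^0)\|_2\le b_1\eta.\tag{5}$$
The bound $b_1$ does not depend on $K$, which is what allowed us to choose $K$ first.

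**Step 3: cheap unbiased copies.** Let $\mathcal F$ be generated by $\omega^1,\dots,\omega^D$, and put $m=E[W\mid\mathcal F]$. Draw a fresh copy $\omega'=(\xi_j')$ of the randomness. Define an *evaluation* of each node recursively.

- An evaluation of a noise is $\sqrt{s_j}\,\xi_j'$.
- An evaluation of an observation is $\sqrt{s_j}\,\xi_j'$ plus a new independent observation $\theta+\sqrt S\,\xi$.
- An evaluation of a unit is
$$\Pi\sum_{k=0}^{K_j}\frac1{k!}\nabla^k\psi(\mathbf Y^1)[\mathbf E_1-\mathbf Y^1,\dots,\mathbf E_k-\mathbf Y^1],$$
where the $\mathbf E_l$ are tuples of evaluations of its parents. They share $\omega'$ but use disjoint sets of new observations.

Given $(\mathcal F,\omega')$, the $\mathbf E_l$ are independent. By multilinearity and induction, the conditional mean of an evaluation of node $j$ is $Y_j^0$ with $\omega'$ in place of $\omega^0$. In particular, the differences $\mathbf E_l-\mathbf Y^1$ have mean zero. Lemmas A.1 and A.2 supply the integrability needed at each stage of this induction.

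Let $M_1,\dots,M_K$ be evaluations of the output, each with its own $\omega'$ and its own new observations. Given $(\mathcal F,\omega^0)$, they are independent with mean $m$. They use an elementary number of new observations, so an elementary $S$ makes the added cost at most $1/a\le\kappa$. The total cost is at most $(D+2)\kappa$.

**Step 4: the new output.** Put
$$\Theta=\sum_{k=0}^K\frac{\sigma^{(k)}(W)}{k!}\prod_{l=1}^k(M_l-W).$$
Its conditional mean given $(\mathcal F,\omega^0)$ is the Taylor polynomial of $\sigma$ at $W$, evaluated at $m$. By (5) and Lemma A.1,
$$\|m-W\|_{2K+2}\le2\|W-EW\|_{2K+2}\le Cb_1\sqrt K .$$
By (3), the conditional mean is thus within $\eta$ of $\sigma(m)$ in $\|\cdot\|_2$. Since $Y(\omega^0)$ is independent of $\mathcal F$, (5) also gives $\|m-EY\|_2\le b_1\eta$. Therefore
$$\|E\Theta-\sigma(EY)\|\le\eta+ab_1\eta\le1/(2a).$$
The output is $\Pi\Theta$ or $\Theta$, and the depth is at most $D+2$.

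**Step 5: making the units Lipschitz.** The construction has an elementary number of nodes. Before projection, each unit has the form $\psi(y)+\Gamma(y,z)$. Here $\psi$ is $a$-Lipschitz, $z$ lists mean-zero differences of earlier nodes, $\Gamma(y,0)=0$, and $|\Gamma|+|\nabla\Gamma|\le b_3(1+|z|)^{b_3}$ for an elementary $b_3$.

Apply Lemma A.2 along the nodes, choosing exponents backwards and bounds forwards as in Step 2. With Lemma A.1, this shows that all the differences $z$ have elementary $L^{2b_3+2}$ norms. Consequently, projecting $z$ onto the ball of radius $t$ at one unit changes that unit by at most $b_4/t$ in $\|\cdot\|_2$, with $b_4$ elementary, as long as the earlier nodes are unchanged.

Make these projections from the last unit to the first. When unit $j$ is reached, all later units are Lipschitz, with constants $\Lambda_i$ say. A change at $j$ is amplified at the output by at most $L_j=\prod_{i>j}(1+\Lambda_i)$. Choose
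$$t_j=4ab_4L_j\times(\text{number of nodes}).$$
The total change in the output is then at most $1/(4a)$. Moreover $L_{j-1}\le(b_5L_j)^{b_5}$ for an elementary $b_5$, so all the Lipschitz constants are elementary. The errors of Steps 1, 4 and 5 sum to at most $1/a$. ∎

### A.7 Proof of Proposition 4.1

**Normalization.** Let $k(u)^2=\sum_ie_i(u)^2/\dim V$, which is positive because $1\in V$. The map $g\mapsto g/k$ is an isometry into $L^2(\mu)$ for the probability measure $\mu=k^2du$, and the image of $V$ satisfies (1). Replacing $\Phi_u(t)$ by $\Phi_u(k(u)t)/k(u)^2$ preserves $J_0$ and the hypotheses. So we may assume (1).

**The iteration.** The maximizer $g_*$ satisfies $\Pi\Phi'(g_*)=\theta$ and $\|g_*\|\le e^B\|\theta\|$. Equivalently,
$$g_*=\Pi\sigma(g_*)+e^{-B}\theta,\qquad\sigma_u(t)=t-e^{-B}\Phi_u'(t),$$
and $\sigma_u$ is $(1-e^{-2B})$-Lipschitz. Also $J_0(\theta)=\|\rho(g_*)\|^2$, where
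$$\rho_u(t)=\big(t\Phi_u'(t)-\Phi_u(t)\big)^{1/2}=\Big(\int_0^tx\,\Phi_u''(x)\,dx\Big)^{1/2}.$$
The function $\rho_u$ vanishes at $0$ and is $e^{3B/2}$-Lipschitz.

Fix an integer $T\ge1$ and put $s_0=2\cdot3^{T+1}(T+1)!\,s$. Let $Y_0=\theta+\sqrt{s_0}\,\xi$, regarded as a network of size $s_0e^{2B}\ge e^T$. To obtain $Y_{t+1}$, apply Proposition 4.2 to $Y_t$ and $\sigma$, then add $e^{-B}$ times a new observation of level $s_0$. We take the sizes to be nondecreasing. By induction, $Y_t$ has depth at most $3t$ and cost at most $3^tt!/s_0$, and
$$\|EY_{t+1}-g_*\|\le(1-e^{-2B})\|EY_t-g_*\|+e^{-T}.$$
Apply Proposition 4.2 once more, to $Y_T$ and $\rho$, without the last projection. The resulting field $F$ has cost at most $1/(2s)$, and
$$\|EF-\rho(g_*)\|\le Ce^{-cT}(1+\|\theta\|).$$
Its number of nodes and its Lipschitz constant are at most $\Lambda:=\exp^{(CT)}(s)$.

**The estimator.** Simulate two independent copies $F,F'$, and put $\hat J_0=\langle F,F'\rangle$. Its mean is $\|EF\|^2$. By the Gaussian Poincaré inequality, the covariance operator $\mathcal S$ of $F$ has norm at most $\Lambda^2/q$. Its trace is at most $\Lambda^3$, since $E\|\xi\|^2\le1$. Hence
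$$\mathrm{Var}\,\hat J_0=2\langle EF,\mathcal S\,EF\rangle+\mathrm{tr}\,\mathcal S^2\le C(1+\|\theta\|^2)\Lambda^5/q .$$
We have $\Lambda^5e^{2T}\le q$ whenever $C'T<\log^*q-\log^*s$, for a suitable constant $C'$. The largest such $T$ gives the claim. If there is none, take $\hat J_0=0$ and use $0\le J_0(\theta)\le e^B\|\theta\|^2/2$. ∎

### A.8 Proof of Theorem 4.1 and Its Consequences

Let $m=\Pi p$. The vector $v=(e_i(U))_i$, with $U\sim p$, has mean $m$ and satisfies $Evv^T\preceq2e^B\mathrm{Id}$. Also $\|m\|\le C$ and $|J(m)|\le C$. By Lemma 4.1, it suffices to estimate $J(m)$ from $m+\tau Z$, where $\tau^2=4e^B/n$. Split this observation into two independent ones, $X_1$ and $X_2$, each of variance $2\tau^2$.

Put $\varrho^2=\min(1,q/n)$. If $n\ge q$, let $f_0$ be the maximizer in $J(X_1)$, so that $\Pi\Phi'(f_0)=X_1$. Otherwise let $f_0=0$. Set $m_0=\Pi\Phi'(f_0)$ and $\theta=(m-m_0)/\varrho$. In both cases $E\|\theta\|^4\le C$ and $E\|f_0\|^2\le C$.

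Substituting $f=f_0+\varrho g$ gives
$$J(m)=\langle m,f_0\rangle-\int\Phi(f_0)+\varrho^2J_0(\theta),$$
where $J_0$ is built from
$$\Phi_u(t)=\varrho^{-2}\big[\Phi(f_0(u)+\varrho t)-\Phi(f_0(u))-\varrho t\,\Phi'(f_0(u))\big].$$
These functions satisfy the hypotheses of Proposition 4.1.

Estimate $\langle m,f_0\rangle$ by $\langle X_2,f_0\rangle$, with root mean squared error at most $Cn^{-1/2}$. Given $X_1$, the vector $(X_2-m_0)/\varrho$ has the law of $\theta+\sqrt s\,\xi$ with $s=8e^B\max(1,q/n)$. Apply Proposition 4.1 conditionally; its construction is measurable in $f_0$. Since $\log^*s\le\log^*(q/n)+C$, the last term is estimated with root mean squared error at most $C\varrho^2e^{-c\ell}$. This proves Theorem 4.1.

**Upper bound in Theorem 3.1.** If $p\in\mathcal P(V)$ has fit $e^f$, then $\Pi\Phi'(f)=\Pi p$. So $f$ is the maximizer in $J(\Pi p)$, and $1+J(\Pi p)=I_V(p)$.

**Corollary 3.1.** If $|\log p|\le B$, the concave function $t\mapsto p(u)t-\Phi(t)$ has maximum $p\log p-p$ at $t=\log p(u)$. Its second derivative is at least $-e^B$. Integrating,
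$$0\le I(p)-1-J(\Pi p)\le\tfrac12e^B\inf_{f\in V}\|\log p-f\|^2.\qquad∎$$

### A.9 Proof of Proposition 4.3

The estimator and its target are bounded, so we may assume $d\delta\le c$. We may also work on the copula scale, since only ranks will be used.

Let $b=\lfloor\sqrt n\rfloor$. Cut each axis into $b$ intervals at the order statistics of the first $n$ observations with ranks $\lfloor i(n+1)/b\rfloor$, $0<i<b$. Replace each remaining observation by a uniform point in the corresponding cell of the regular grid of mesh $1/b$.

Given the cuts, the new points are i.i.d. On a grid cell, their density $\tilde p$ equals the average of $p$ over the corresponding data cell, multiplied by $\prod_{j=1}^d(b\times\text{width}_j)$. Each width has a $\mathrm{Beta}(k,n+1-k)$ law with $k=\sqrt n+O(1)$.

By Chernoff bounds and the Dvoretzky–Kiefer–Wolfowitz inequality, the following holds with probability at least $1-1/n$: every factor $b\times\text{width}_j$ is within $C\delta$ of $1$, and every cut is within $C\delta^2$ of its grid point. On this event,
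$$\tilde p\le2e^B,\qquad\|\tilde p-p\|\le C\big(d\delta+\varpi(C\delta^2)\big).$$
The gradient of $J$ at $m$ is the maximizer, whose norm is at most $e^B\|m-1\|$. So $J$ is Lipschitz on bounded sets, with a constant that does not depend on $V$. Applying Theorem 4.1 to $\tilde p$ completes the proof. ∎
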